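\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{cite,amsmath,amssymb,algorithm,algorithmic}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\err}{\mathrm{err}}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Discrete-Time Adaptive Control of Lipschitz Systems under Constant Commands:\\ Arbitrarily Slow High-Order Tuners and a Threshold for Exponential Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fisher and Annaswamy proved that normalized gradient descent and a high-order tuner achieve asymptotic tracking for discrete-time plants with matched Lipschitz nonlinearities. Under a constant command the regressor converges, and for constant regressors both laws have known rates. We ask whether the closed loop inherits a rate. First, we show that it does not. Given any controllable stable reference model, constant command, gains covered by their Lyapunov analysis, and sequence tending to zero, there is a $C^1$ nonlinearity for which the remaining error energy eventually exceeds that sequence, on an open set of plant parameters and initial states. Second, for regulation of first-order plants with $C^{1,\alpha}$ nonlinearities, the slowest asymptotic order of this energy is exactly $k^{-\alpha/(2-\alpha)}$. Third, we consider all laws that see the plant only through regressors and prediction errors, and whose steps are bounded, with fading memory, by a function $\omega$ of the size of these data. Some such law tracks constant commands exponentially on the whole plant class if and only if $\liminf_{t\to0}\omega(t)\log(1/t)>0$.
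\end{abstract}

\section{INTRODUCTION}

A direct adaptive controller can make a plant follow a reference model without ever identifying the plant \cite{Narendra,Goodwin}. The classical guarantee is that the tracking error is square summable, which says nothing about when the error becomes small. Persistent excitation supplies a rate, but the most common command, a constant, is not persistently exciting when the regressor has more than one component.

High-order tuners \cite{Morse} have been studied as a route to faster adaptation. The discrete-time tuner of \cite{Gaudio} reduces to Nesterov's method when the regressor is constant, and its behavior under persistent excitation is treated in \cite{Cui}. Fisher and Annaswamy \cite{FA} placed it in feedback with a class of Lipschitz nonlinear plants and proved asymptotic tracking without excitation. They tested it on a constant command and left open how the state error might be accelerated. Mirror-descent laws for a similar class have since been given convergence and regret guarantees \cite{Boveiri}. For arbitrary regressors no rate can be expected, because informative data may be withheld for as long as one likes \cite{Gibson}. That objection does not apply to a constant command, where the loop is autonomous and the regressor converges.

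The closest negative results are of two kinds. The first concerns uniformity over initial conditions. Miller \cite[Remark 2]{Miller} shows that a regularized projection algorithm does not yield exponential stability, and Jenkins et al.\ \cite{Jenkins} show that exponential stability in the large can fail even with an exciting reference. Both are compatible with exponential convergence of every individual solution. The second concerns the limit of the estimate in continuous time. Following Krsti\'c \cite{Krstic}, Townley \cite{Townley} and Rokni Lamooki, Townley and Osinga \cite{RTO} found low-order loops in which an open set of solutions has a non-stabilizing limit. Our first result uses this geometric picture, a manifold of equilibria along which stability changes \cite{Liebscher}.

On the positive side, exponential regulation without excitation is achieved by the unregularized projection algorithm for linear plants \cite{Miller}, and by regulation-triggered least squares for nonlinear plants in continuous time \cite{KK}. These laws can take steps of fixed size in response to arbitrarily small signals. It is natural to ask how much of this sensitivity is necessary.

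This paper makes three contributions, all for constant commands and the plant class of \cite{FA}. Theorem \ref{thm:slow} shows that, with the gains certified in \cite{FA}, neither gradient descent nor the high-order tuner has any rate over the class, and that the slow solutions fill open sets. Theorem \ref{thm:holder} finds the exact rate that smoothness restores in the regulation of first-order plants. Theorem \ref{thm:threshold} treats general laws driven by regressors and prediction errors. It shows that steps of order $1/\log(1/t)$ in response to data of size $t$ are necessary and sufficient for exponential convergence. We are not aware of an earlier version of any of these statements.

Section \ref{sec:setting} fixes the plant class and the two laws. Section \ref{sec:slow} studies their rates, and Section \ref{sec:threshold} gives the threshold. Section \ref{sec:conclusion} lists what remains open. The main proofs are collected in the Appendix.

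\section{PROBLEM SETTING}\label{sec:setting}

As in \cite{FA}, the plant and the reference model are
\begin{equation}\label{eq:plant}
x_{p(k+1)}=A_px_{pk}+B\Big(\sum_{i=1}^pa_if_i(x_{pk})+u_k\Big),\qquad
x_{m(k+1)}=A_mx_{mk}+Br_k .
\end{equation}
The state $x_{pk}\in\R^n$ is measured and $u_k\in\R^m$. The matrix $A_p$ and the vectors $a_i\in\R^m$ are unknown.

\begin{assumption}\label{asn:1}
$A_m$ is Schur, $(A_m,B)$ is controllable, $B$ has full column rank, and $A_m=A_p+BK_*$ for some $K_*$. Each $f_i:\R^n\to\R$ is globally Lipschitz and $f_i(0)=0$.
\end{assumption}

This assumption holds throughout. Put $\Theta_*=[K_*,a_1,\dots,a_p]$, $\phi(x)=[x^\top,-f_1(x),\dots,-f_p(x)]^\top$ and $\phi_k=\phi(x_{pk})$. Every value of $\Theta_*$ defines a plant in the class. The input is $u_k=\hat\Theta_k\phi_k+r_k$. With $\tilde\Theta_k=\hat\Theta_k-\Theta_*$ and $e_k=x_{pk}-x_{mk}$,
\begin{equation}\label{eq:error}
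e_{k+1}=A_me_k+B\varepsilon_{k+1},\qquad \varepsilon_{k+1}=\tilde\Theta_k\phi_k .
\end{equation}
The prediction error $\varepsilon_{k+1}$ is recovered from the first equation by a left inverse of $B$ \cite{Kudva,FA}.

\subsection{The Two Adaptive Laws}

Let $\mu>0$ and $N_k=\max\{\mu,\|\phi_k\|^2\}$. The high-order tuner keeps an auxiliary estimate $\hat\Xi_k$, with $\hat\Xi_0=\hat\Theta_0$. In the variables $\tilde\Xi_k=\hat\Xi_k-\Theta_*$ and $W_k=\hat\Theta_k-\hat\Xi_k$, Algorithm 2 of \cite{FA} reads
\begin{align}
\varepsilon'_{k+1}&=\big(1-\gamma\beta(1-\beta)\|\phi_k\|^2/N_k\big)\varepsilon_{k+1}-\beta W_k\phi_k,\label{eq:post}\\
\tilde\Xi_{k+1}&=\tilde\Xi_k-\gamma\,\varepsilon'_{k+1}\phi_k^\top/N_k,\label{eq:Xi}\\
W_{k+1}&=(1-\beta)W_k+\gamma\big(\varepsilon'_{k+1}-\beta(1-\beta)\varepsilon_{k+1}\big)\phi_k^\top/N_k.\label{eq:W}
\end{align}
Here $\gamma>0$, $0<\beta<2$, and $\varepsilon'_{k+1}$ equals $\tilde\Theta_{k+1}\phi_k$. Normalized gradient descent is \eqref{eq:Xi} alone, with $W_k=0$ and $\varepsilon'_{k+1}=\varepsilon_{k+1}$.

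\begin{definition}
Either law is \emph{admissible} if there is $c_0>0$ such that $V_k=\|\tilde\Xi_k\|_F^2+\|W_k\|_F^2$ satisfies
\begin{equation}\label{eq:lyap}
V_{k+1}-V_k\le-c_0\|\varepsilon_{k+1}\|^2/N_k
\end{equation}
for every state of the law and every regressor.
\end{definition}

Inequality \eqref{eq:lyap} is established in \cite{FA} for gradient descent with $0<\gamma<2$. For the high-order tuner it is established under the conditions of Proposition 3 there, and also on the larger gain region described in that paper's appendix.

\subsection{Preliminaries}

The following is a form of the key technical lemma \cite[Lemma 6.2.1]{Goodwin}. It contains the tracking theorems of \cite{FA}.

\begin{proposition}\label{pro:key}
If $r_k$ is bounded and $\|\varepsilon_{k+1}\|/\max\{1,\|\phi_k\|\}\to0$, then $\phi_k$ is bounded and $\varepsilon_k,e_k\to0$. For an admissible law and bounded $r_k$, moreover, $\sum_k\|e_k\|^2<\infty$.
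\end{proposition}
\begin{proof}
By \eqref{eq:error} and Assumption \ref{asn:1}, $\|\phi_k\|\le C(1+\max_{j\le k}\|\varepsilon_j\|)$. Hence $\|\varepsilon_{k+1}\|\le o(1)(1+\max_{j\le k}\|\varepsilon_j\|)$, so $\varepsilon_k$ is bounded and tends to zero. For an admissible law, \eqref{eq:lyap} gives both the hypothesis and $\varepsilon\in\ell_2$. The claims about $e_k$ follow from \eqref{eq:error}.
\end{proof}

Unless stated otherwise, $r_k=r$ is constant. We write
\[
\bar x=(I-A_m)^{-1}Br,\qquad y_k=x_{pk}-\bar x,\qquad T_k=\sum_{j\ge k}\|e_j\|^2 .
\]
Then $y_{k+1}=A_my_k+B\varepsilon_{k+1}$ and $y_k-e_k=A_m^k(x_{m0}-\bar x)$. Also, $\bar x=0$ exactly when $r=0$. The notation $a_k\asymp b_k$ means that $a_k/b_k$ eventually lies between two positive constants, which may depend on the solution. The spectral radius is denoted by $\spr$.

\section{RATES OF GRADIENT DESCENT AND THE HIGH-ORDER TUNER}\label{sec:slow}

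Near the set point, the part of the parameter error orthogonal to the limiting regressor changes at a rate quadratic in the signals. It nevertheless acts as a feedback gain on $y_k$. We show that this gain can settle exactly on the stability boundary.

\subsection{The Loop Near the Set Point}

Take $p=1$ and a nonlinearity $f$ with $f(\bar x)=0$. Let $\bar\phi=[\bar x^\top,0]^\top$, $\bar N=\max\{\mu,\|\bar\phi\|^2\}$ and $s=\gamma\|\bar\phi\|^2/\bar N$. Let $\Pi=\operatorname{diag}(\Pi_x,1)$ be the orthogonal projector onto $\bar\phi^\perp$, and set
\[
\xi=\tilde\Xi\bar\phi,\qquad \Sigma=\tilde\Xi\Pi,\qquad v=(y,\xi,W),\qquad d=\Sigma(\phi-\bar\phi).
\]
We omit $\xi$ from $v$ if $r=0$, and we omit $W$ for gradient descent. A superscript $+$ denotes the next value. For bounded $\Sigma$, and up to terms $O(\|v\|^2)$,
\[
\varepsilon=\xi+W\bar\phi+d,\qquad y^+=A_my+B\varepsilon,\qquad \xi^+=\xi-s\varepsilon',
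\]
and \eqref{eq:post} and \eqref{eq:W} hold with $\bar\phi,\bar N$ in place of $\phi_k,N_k$. We abbreviate these relations as
\begin{equation}\label{eq:lin}
v^+=\mathcal Av+Dd+O(\|v\|^2),\qquad y=Ev .
\end{equation}
The matrices $\mathcal A,D,E$ do not depend on $f$. For $G\in\R^{m\times n}$ put $M(G)=\mathcal A+DGE$.

\begin{proposition}\label{pro:marginal}
For an admissible law, $\mathcal A$ is Schur. There are a unit vector $w\in\R^m$ and a vector $c\in\R^n$ with the following properties.
\begin{enumerate}
\item $M_\circ=M(wc^\top)$ has a simple eigenvalue $\zeta_\circ$ of modulus one. All eigenvalues other than $\zeta_\circ$ and its conjugate lie in the open unit disk.
\item Let $\zeta(G)$ be the continuation of $\zeta_\circ$ for $G$ near $wc^\top$, and let $\delta(G)=\log|\zeta(G)|$. Then $\kappa:=\frac{d}{db}\delta(b\,wc^\top)\big|_{b=1}>0$.
\end{enumerate}
If $r=0$, one can take $\zeta_\circ=1$, and we do so.
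\end{proposition}
\begin{proof}
Given in Appendix \ref{app:marginal}.
\end{proof}

We now choose a nonlinearity whose gain falls slightly with amplitude:
\begin{equation}\label{eq:f}
f(\bar x+y)=-L\,c^\top y\,\big(1-\psi(|c^\top y|)\big)\qquad\text{for small }y .
\end{equation}

\begin{proposition}\label{pro:trap}
Fix a reference model, a constant command and an admissible law. There are $L,\Lambda>0$ for which the following holds. Let $\psi$ be continuous on $[0,1]$ and $C^1$ on $(0,1]$, with $\psi(0)=0$ and $\psi'\ge\Lambda$ near $0$. Assume one of:
\begin{itemize}
\item[(a)] $t\psi'(t)/\psi(t)\to0$ as $t\to0$;
\item[(b)] $r=0$ and $\psi(t)=\Lambda t^\alpha$ with $0<\alpha\le1$.
\end{itemize}
Let $f$ satisfy \eqref{eq:f}, and fix $\hat\Theta_0$ and $x_{m0}$. Then for every $(x_{p0},\Theta_*)$ in a nonempty open set there is a positive sequence $\rho_k\to0$ such that
\begin{equation}\label{eq:trap}
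\frac{\rho_{k+1}}{\rho_k}\to1,\qquad T_k\asymp\sum_{j\ge k}\rho_j^2\asymp\psi(\rho_k).
\end{equation}
In case (b), also $\|e_k\|\asymp\rho_k$.
\end{proposition}
\begin{proof}
Given in Appendix \ref{app:trap}.
\end{proof}

Here $\rho$ is the amplitude of the critical mode. Informally, it grows at rate $\delta-\kappa\psi(\rho)$, while adaptation lowers $\delta$ at a rate proportional to $\rho^2$. The amplitude settles where the growth rate nearly vanishes. As $\delta$ falls, the signal that drives adaptation falls with it, and $\delta$ never becomes negative.

\subsection{Arbitrarily Slow Convergence}

\begin{theorem}\label{thm:slow}
Fix a reference model, a constant command, an admissible law, and the initial values $\hat\Theta_0\in\R^{m\times(n+1)}$ and $x_{m0}$. Let $\tau_k\to0$ be any positive sequence. There are a globally Lipschitz $f\in C^1(\R^n)$ with $f(0)=0$, and a nonempty open set of pairs $(x_{p0},\Theta_*)$, such that every corresponding solution satisfies
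\[
\sum_{j\ge k}\|e_j\|^2\ge\tau_k\qquad\text{for all sufficiently large }k .
\]
\end{theorem}
\begin{proof}
Given in Appendix \ref{app:slow}.
\end{proof}

\begin{remark}
The conclusion $T_k\to0$ of Proposition \ref{pro:key} therefore cannot be quantified over the class, even after discarding a null set of parameters and initial states. The function $f$ depends on the gains and on $\tau_k$, and the initial states that we construct lie near the set point.
\end{remark}

\begin{remark}
The floor $\mu$ is not the cause. If $r\ne0$ and $\mu<\|\bar x\|^2$, then $N_k=\|\phi_k\|^2$ near the set point. The theorem thus covers the unregularized projection algorithm, which removes the prediction error for a constant regressor in a single step.
\end{remark}

\subsection{The Rate Restored by Smoothness}

\begin{theorem}\label{thm:holder}
Let $r=0$ and $0<\alpha\le1$, and let the law be admissible.
\begin{enumerate}
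\item Suppose that $n=m=1$ and that $f_i(x)=f_i'(0)x+O(|x|^{1+\alpha})$ near $0$ for each $i$. Then every solution satisfies $T_k=O(k^{-\alpha/(2-\alpha)})$, with a constant depending on the solution.
\item For every reference model there is an $f$ with $\alpha$-H\"older gradient such that, on a nonempty open set of pairs $(x_{p0},\Theta_*)$,
\[
T_k\asymp k^{-\alpha/(2-\alpha)},\qquad \|e_k\|\asymp k^{-1/(2-\alpha)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Given in Appendix \ref{app:holder}.
\end{proof}

In this setting the exponent is set by the plant's smoothness alone. It is the same for gradient descent and for every admissible high-order tuner.

\section{A THRESHOLD FOR EXPONENTIAL TRACKING}\label{sec:threshold}

We keep the input $u_k=\hat\Theta_k\phi_k+r_k$ and allow a general update. An \emph{adaptive law} is now any deterministic rule that computes $\hat\Theta_{k+1}$ from $\hat\Theta_0$ and $(\phi_j,\varepsilon_{j+1})_{j\le k}$. It may have unlimited memory and may depend on time, the reference model and the command. It has access to the $f_i$ only through the regressors.

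\begin{definition}
A \emph{modulus} is a continuous nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. A law \emph{has modulus} $\omega$ if there are $C_1,t_0>0$ and $q\in(0,1)$ such that
\begin{equation}\label{eq:mod}
\|\hat\Theta_{k+1}-\hat\Theta_k\|_F\le C_1\sum_{j=0}^kq^{k-j}\,\omega\big(\|\phi_j\|+\|\varepsilon_{j+1}\|\big)
\end{equation}
whenever $\|\phi_j\|+\|\varepsilon_{j+1}\|\le t_0$ for all $j\le k$.
\end{definition}

Gradient descent, the high-order tuner, and recursive least squares without forgetting all have modulus $t^2$. The fading sum in \eqref{eq:mod} accommodates momentum.

Algorithm \ref{alg} has any prescribed modulus, since its step is at most $2\omega(\|\varepsilon_{k+1}\|)$. In it, $\dagger$ is the Moore--Penrose inverse, and $\sat_R(Z)=\min\{1,R/\|Z\|_F\}Z$ with $\sat_R(0)=0$. Without saturation it is the affine projection algorithm of order two \cite{Ozeki}. Capping a projection step is also a known device \cite{Crammer}. What matters here is the size of the cap.

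\begin{algorithm}[t]
\caption{Saturated two-point projection}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\hat\Theta_k$, $\phi_k$, $\varepsilon_{k+1}$, and the stored pair $\phi_{k-1},g_{k-1}$ (zero if $k=0$)
\STATE $g_k\gets\hat\Theta_k\phi_k-\varepsilon_{k+1}$, which equals $\Theta_*\phi_k$
\STATE $\Phi_k\gets[\phi_k,\phi_{k-1}]$ and $R_k\gets\omega(\|\varepsilon_{k+1}\|)$
\STATE $\hat\Theta_k'\gets\hat\Theta_k-\sat_{R_k}\big(\varepsilon_{k+1}\phi_k^\dagger\big)$
\STATE \textbf{Return} $\hat\Theta_{k+1}=\hat\Theta'_k-\sat_{R_k}\big((\hat\Theta'_k\Phi_k-[g_k,g_{k-1}])\Phi_k^\dagger\big)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:threshold}
Let $\omega$ be a modulus, and let $\Omega=\liminf_{t\to0}\omega(t)\log(1/t)$.
\begin{enumerate}
\item Suppose that $\Omega=0$. Let $m=p=1$ and $r=0$. For every reference model and every law with modulus $\omega$, there are a plant satisfying Assumption \ref{asn:1} and an initial state for which $\limsup_k\|e_k\|^{1/k}=1$.
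\item Suppose that $\Omega>0$. For every plant satisfying Assumption \ref{asn:1} and all initial conditions, Algorithm \ref{alg} gives bounded signals and $e_k\to0$ under every bounded command. Under every constant command it gives
\[
\limsup_{k\to\infty}\|e_k\|^{1/k}\le\spr(A_m).
\]
\end{enumerate}
Hence some law with modulus $\omega$ tracks constant commands exponentially on the whole class if and only if $\Omega>0$.
\end{theorem}
\begin{proof}
Given in Appendices \ref{app:neg} and \ref{app:pos}.
\end{proof}

\begin{remark}
Every power modulus falls under the first case, whatever the order of the tuner. The modulus $\omega(t)=1/\log(1+1/t)$ falls under the second. Steps may therefore vanish with the prediction error while the error decays at the asymptotic rate of the reference model.
\end{remark}

\section{CONCLUSIONS AND FUTURE WORK}\label{sec:conclusion}

Rates proved for constant regressors do not carry over to the closed loop of \cite{FA}, even though its regressor converges under a constant command. With admissible gains, the loop can tune itself to marginal stability and converge arbitrarily slowly. Among laws driven by regressors and prediction errors, exponential tracking on the whole class requires a logarithmic response to small signals, and one stored data pair then suffices.

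The upper bound in Theorem \ref{thm:holder} is proved only for regulation of first-order plants. The corresponding exponent for higher-order plants and nonzero commands is not determined here. All of our results are noise-free, and the behavior of Algorithm \ref{alg} under disturbances remains to be studied.

\appendix

Auxiliary notation is local to each subsection, and $C$ denotes a constant that may change from line to line.

\subsection{Proof of Proposition \ref{pro:marginal}}\label{app:marginal}

The matrix $\mathcal A$ is block triangular. One diagonal block is $A_m$. The other is the exact dynamics of $(\xi,W)$ under the constant regressor $\bar\phi$, in which $W\Pi$ is multiplied by $1-\beta$ at each step. If $r\ne0$, then \eqref{eq:lyap} gives $\varepsilon_{k+1}=\xi_k+W_k\bar\phi\to0$. For the high-order tuner, $\varepsilon'_{k+1}=\varepsilon_{k+2}$, so \eqref{eq:post} also gives $W_k\bar\phi\to0$. Thus all solutions of this block tend to zero, and $\mathcal A$ is Schur.

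The transfer function from $d$ to $\varepsilon$ in \eqref{eq:lin} is $(\nu/\chi)I_m$. If $r=0$, then $\nu=\chi=1$. If $r\ne0$, elimination gives
\begin{align*}
\nu&=z(z-1),&\chi&=z(z-1+s)&&\text{(gradient descent)},\\
\nu&=(z-1)(z-1+\beta+\beta s),&\chi&=z^2-(1-\beta s)\big((2-\beta)z-(1-\beta)\big)&&\text{(high-order tuner)}.
\end{align*}
The nonzero roots of $\chi$ are eigenvalues of $\mathcal A$, so $\chi$ is Schur.

Choose a left eigenvector of $A_m$, real if its eigenvalue is real. By controllability it does not annihilate $Bw$ for some real unit vector $w$. Let $a(z)$ be the real minimal polynomial of the eigenvalue, of degree $n_1\in\{1,2\}$. As $c$ ranges over the span of the real and imaginary parts of the eigenvector,
\[
c^\top(zI-A_m)^{-1}Bw=\vartheta(z)/a(z),
\]
where $\vartheta$ ranges over all real polynomials of degree less than $n_1$. By the matrix determinant lemma, the eigenvalues of $M(b\,wc^\top)$ near or outside the unit circle are, with multiplicity, the roots there of
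\[
P_b=a\chi-b\,\vartheta\nu .
\]
If $r=0$, choose $\vartheta$ so that $P_1=z^{n_1-1}(z-1)$. Then $\zeta_\circ=1$ and $\kappa=\vartheta(1)/P_1'(1)=a(1)>0$.

If $r\ne0$, choose $\vartheta=(z+1)^{n_1-1}$. The polynomial $P_b$ is monic of degree $n_1+2$, and $P_b(1)=a(1)\chi(1)\ne0$. With $z_i$ its roots, put
\[
H(b)=P_b(-1)\prod_{i<j}(1-z_iz_j).
\]
The product is symmetric and has degree $n_1+1$ in each root. It is therefore a polynomial of total degree at most $n_1+1$ in the coefficients of $P_b$. The factor $P_b(-1)$ has degree at most $2-n_1$ in $b$. Hence $H$ is a polynomial of degree at most three, and $H(0)\ne0$.

The maximal interval around $0$ on which $P_b$ is Schur is bounded, because the coefficient of $z^{n_1+1}$ is unbounded in both directions. At each endpoint a root other than $1$ lies on the unit circle, so $H$ vanishes there. Since $\deg H\le3$, one endpoint $b_\circ\ne0$ is a simple zero of $H$.

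Suppose first that $P_{b_\circ}(-1)=0$. Then the product is nonzero at $b_\circ$, so $-1$ is a simple root and is the only root on the circle. Near $b_\circ$, $H$ equals $1+\zeta(b)$ times a continuous nonvanishing factor, where $\zeta(b)$ continues this real root.

Otherwise there is a nonreal pair on the circle. Two distinct pairs would give two factors of size $O(|b-b_\circ|)$. A double pair would give four factors of size $O(|b-b_\circ|^{1/2})$. Either would make $b_\circ$ a multiple zero. So there is exactly one simple pair, and $H$ equals $1-|\zeta(b)|^2$ times a continuous nonvanishing factor.

In both cases $d|\zeta|/db\ne0$ at $b_\circ$. Replace $c$ by $b_\circ c$. Then $M(b\,wc^\top)$ is Schur for $0\le b<1$, so $\kappa>0$.

\subsection{Proof of Proposition \ref{pro:trap}}\label{app:trap}

\emph{Step 1: local equations.} Write $\Sigma=[\Sigma_x,\sigma]$ with $\sigma\in\R^m$. Set $G=\Sigma_x+L\sigma c^\top$ and $\delta=\delta(G)$. At $\Sigma_\circ=[0,w/L]$ we have $G=wc^\top$. Below, $o(\cdot)$ refers to $(v,\Sigma)\to(0,\Sigma_\circ)$. We work where $\psi\le1$, so the constants in $O(\cdot)$ do not depend on $\psi$.

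Let $Fv$ and $F'v$ be the linear parts of $\varepsilon$ and $\varepsilon'$ when $d=wc^\top y$. They do not depend on $L$ or $\psi$. From \eqref{eq:Xi}, \eqref{eq:lin} and \eqref{eq:f},
\begin{align}
v^+&=M(G)v-LD\sigma\,\psi(|c^\top y|)\,c^\top y+O(\|v\|^2),\label{eq:v}\\
\Sigma^+-\Sigma&=-\frac{\gamma}{\bar N}(F'v)\,y^\top[\Pi_x,\,Lc]+o(\|v\|^2),\label{eq:Sigma}\\
G^+-G&=-\frac{\gamma}{\bar N}(F'v)\,y^\top(\Pi_x+L^2cc^\top)+o(\|v\|^2).\label{eq:G}
\end{align}

Let $v_\circ$ be an eigenvector of $M_\circ$ for $\zeta_\circ$. Since $\mathcal A$ is Schur, $c^\top Ev_\circ\ne0$, and we scale so that $c^\top Ev_\circ=1$. The identity $(\zeta_\circ I-A_m)Ev_\circ=BFv_\circ$ shows that $Fv_\circ\ne0$. The tuner block applies the same stable scalar dynamics to each of its $m$ rows, and its input $d$ is parallel to $w$. Hence $F'v_\circ$ is a complex multiple of $w$.

\emph{Step 2: adaptation lowers $\delta$ on average.} Consider the linear orbits $v_j=\re(\eta\zeta_\circ^jv_\circ)$ with $|\eta|=1$, where $\eta$ is real if $\zeta_\circ$ is real. The time average $\langle\cdot\rangle$ of a quadratic form along these orbits converges uniformly in $\eta$, and its limit does not depend on $\eta$. By Step 1,
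\[
-\frac{\gamma}{\bar N}\big\langle(F'v)y^\top\big\rangle=wh^\top
\]
for some $h\in\R^n$ independent of $L$.

We have $V=\|\Sigma\|_F^2+Q(v)$ for a quadratic form $Q$. Apply \eqref{eq:lyap} at $(tv,\Sigma_\circ)$, divide by $t^2$, and let $t\to0$. By \eqref{eq:Sigma},
\[
-\frac{2\gamma}{\bar N}(w^\top F'v)(c^\top y)+Q(M_\circ v)-Q(v)\le-\frac{c_0}{\bar N}\|Fv\|^2 .
\]
Along the orbits above the $Q$ terms telescope, so averaging gives $h^\top c<0$. By \eqref{eq:G}, the average of the quadratic part of $\delta^+-\delta$ is
\[
\delta'(wc^\top)[wh^\top\Pi_x]+L^2\kappa\,h^\top c .
\]
Fix $L$ so large that this number is negative, and call it $-\kappa_1$.

\emph{Step 3: the amplitude equation.} Split $v=v^c+v^s$ along the critical and stable subspaces of $M_\circ$. Choose norms in which $M_\circ$ is an isometry on the first and a strict contraction on the second. Since $v^+=M_\circ v+o(\|v\|)$, for each small $\theta>0$ the cone
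\[
\mathcal C=\{|v^s|<\theta|v^c|\}
\]
is preserved while the state is close enough to $(0,\Sigma_\circ)$.

Let $\ell(G)$ be a smooth left eigenvector for $\zeta(G)$, and write $\ell_\circ=\ell(wc^\top)$. Scale it so that $\ell_\circ^\top v_\circ=2$ if $\zeta_\circ$ is nonreal. If $\zeta_\circ$ is real, take $\ell(G)$ real with $\ell_\circ^\top v_\circ=1$. Put $\eta=\ell(G)^\top v$ and $\rho=|\eta|$.

Write $\err$ for any quantity bounded by $C(\theta+1/\Lambda)+o(1)$, with $C$ independent of $\theta,\Lambda,\psi$. In $\mathcal C$ we have $v=\re(\eta v_\circ)+\rho\,\err$, and
\[
\psi(|c^\top y|)\,c^\top y=\psi(\rho)(\re\eta+\rho\,\err).
\]
In case (b) this holds because $\eta$ is real, so that $|c^\top y|=\rho(1+\err)$. In case (a), $\psi(t\rho)/\psi(\rho)\to1$ uniformly for $t$ in compact subsets of $(0,\infty)$. Together with monotonicity, this gives $t\psi(t\rho)/\psi(\rho)\to t$ uniformly for bounded $t\ge0$, which is the claim.

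Multiply \eqref{eq:v} by $\ell(G^+)^\top$. Using $G^+-G=O(\rho^2)$ and $\rho\le\psi(\rho)/\Lambda$, we obtain
\[
\eta^+=\zeta(G)\eta-\psi(\rho)\big(\ell_\circ^\top Dw\,\re\eta+\rho\,\err\big).
\]
First-order eigenvalue perturbation gives $\kappa=\re\big(\ell_\circ^\top Dw/(\zeta_\circ\ell_\circ^\top v_\circ)\big)$. Dividing by $\zeta(G)\eta$ and taking logarithms therefore yields
\begin{equation}\label{eq:amp}
\log(\rho^+/\rho)=\delta-\psi(\rho)\big(\kappa+\re(\kappa'\bar\eta/\eta)+\err\big).
\end{equation}
Here $\kappa'$ is a constant, and $\kappa'=0$ if $\zeta_\circ$ is real.

\emph{Step 4: block estimates.} Over any fixed number of steps, $\eta_{k+j}=\zeta_\circ^j\eta_k(1+o(1))$, $\psi(\rho_{k+j})=\psi(\rho_k)(1+o(1))$ and $\delta_{k+j}=\delta_k+O(\rho_k^2)$. If $\zeta_\circ$ is nonreal, then $\zeta_\circ^2\ne1$, so the oscillating term in \eqref{eq:amp} averages out.

Choose a large block length $l$, a small $\theta$, and a large $\Lambda$ with $\kappa^2\Lambda^2>15\kappa_1$. These choices do not depend on $\psi$. Then choose a small neighborhood $\mathcal N$ of $(0,\Sigma_\circ)$. From every state in $\mathcal N$ with $v_k\in\mathcal C$, the next $l$ values of $v$ lie in $\mathcal C$, and
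\begin{align}
\big|\log(\rho_{k+l}/\rho_k)-l(\delta_k-\kappa\psi(\rho_k))\big|&\le l\kappa\psi(\rho_k)/10,\label{eq:b1}\\
\big|\delta_{k+l}-\delta_k+l\kappa_1\rho_k^2\big|&\le l\kappa_1\rho_k^2/2,\label{eq:b2}\\
C^{-1}\rho_k^2\le\sum_{j=k}^{k+l-1}\|y_j\|^2&\le C\rho_k^2 .\label{eq:b3}
\end{align}
These follow from \eqref{eq:amp}, Step 2, and $Ev_\circ\ne0$, respectively.

\emph{Step 5: a trapping region.} We claim that a block preserves the condition
\begin{equation}\label{eq:region}
\tfrac12<\lambda<2,\qquad \lambda:=\delta/(\kappa\psi(\rho)).
\end{equation}
Because $\rho^2=o(\psi(\rho))$, a block changes $\lambda$ by a factor $1+o(1)$. For small $\mathcal N$ it is thus enough to exclude an upward exit when $\lambda_k\ge3/2$ and a downward exit when $\lambda_k\le2/3$.

If $\lambda_k\ge3/2$, then $\rho$ increases by \eqref{eq:b1} and $\delta$ decreases by \eqref{eq:b2}. So $\lambda$ decreases.

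If $\lambda_k\le2/3$, then \eqref{eq:b1} gives $\rho_k-\rho_{k+l}\ge l\kappa\rho_k\psi(\rho_k)/5$. Since $\psi'\ge\Lambda$, it follows that $\psi(\rho_k)-\psi(\rho_{k+l})\ge l\kappa\Lambda^2\rho_k^2/5$. By \eqref{eq:b2}, the quantity $\delta-\kappa\psi(\rho)/2$ increases by at least $l\rho_k^2(\kappa^2\Lambda^2/10-3\kappa_1/2)>0$. This proves the claim.

Suppose that $v\in\mathcal C$ and \eqref{eq:region} hold at time $k_0$. As long as the state remains in $\mathcal N$ at the block times, $\delta$ is positive and decreasing at those times, and $\psi(\rho)\le2\delta_{k_0}/\kappa$. By \eqref{eq:b2}, the sum of the $\rho_k^2$ is at most $C\delta_{k_0}$. By \eqref{eq:Sigma}, so is the total displacement of $\Sigma$. A solution that is close enough to $(0,\Sigma_\circ)$ at time $k_0$ therefore remains in $\mathcal N$ forever.

For such a solution $\rho_k\to0$. Then $\delta_k\to0$ by \eqref{eq:region}, and $\rho_{k+1}/\rho_k\to1$ by \eqref{eq:amp}. Summing \eqref{eq:b2} and \eqref{eq:b3} gives
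\[
\sum_{j\ge k}\|y_j\|^2\asymp\sum_{j\ge k}\rho_j^2\asymp\delta_k\asymp\psi(\rho_k).
\]
The difference $y_k-e_k$ decays geometrically and hence is $o(\rho_k)$. This proves \eqref{eq:trap}. In case (b), $\|y_k\|\asymp\rho_k$ by Step 3.

\emph{Step 6: entering the region.} The algorithm starts with $W_0=0$, so we must check that the region can be reached. Since $\mathcal A$ is Schur, $\ell_\circ^\top Dw\ne0$. The $y$-block $\ell_y$ of $\ell_\circ$ satisfies $\ell_y^\top(\zeta_\circ I-A_m)=(\ell_\circ^\top Dw)c^\top$, so $\ell_y\ne0$. Choose a real vector $v^0=(y^0,0,0)$ with $|\ell_\circ^\top v^0|=1$, and choose $k_0$ with $M_\circ^{k_0}v^0\in\mathcal C$.

For small $t>0$, start from $v_0=tv^0$ and $\Sigma_0=b\Sigma_\circ$, with $b$ near $1$ chosen so that $\delta_0=\kappa\psi(t)$. As $t\to0$,
\[
v_{k_0}=tM_\circ^{k_0}v^0+o(t),\qquad \rho_{k_0}/t\to1,\qquad \delta_{k_0}=\kappa\psi(t)+O(t^2).
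\]
Hence $\lambda_{k_0}\to1$, and all conditions of Step 5 hold for small $t$. These conditions are open, and the state at time $k_0$ depends continuously on $(x_{p0},\Theta_*)$. They therefore hold on a nonempty open set.

\subsection{Proof of Theorem \ref{thm:slow}}\label{app:slow}

Choose integers $2\le k_0<k_1<\cdots$ such that $\tau_k\le4^{-i}$ for $k\ge k_i$, and put
\[
\psi(t)=\sum_{i\ge0}2^{-i}t^{1/k_i}.
\]
This function is continuous and increasing on $[0,1]$ and is $C^1$ on $(0,1]$. It satisfies $\psi(0)=0$ and $\psi'(t)\to\infty$ as $t\to0$. The ratio $t\psi'/\psi$ is a weighted mean of the numbers $1/k_i$, and the weight of each fixed index tends to zero with $t$. So condition (a) of Proposition \ref{pro:trap} holds.

Since $t\psi'(t)\to0$, the right side of \eqref{eq:f} is $C^1$. Multiply it by a smooth cutoff that equals one near $\bar x$ and has small compact support, avoiding the origin if $\bar x\ne0$. The resulting $f$ is $C^1$ and globally Lipschitz, and $f(0)=0$.

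For $k_i\le k<k_{i+1}$,
\[
\psi(\exp(-k))\ge2^{-i-1}\exp(-1)\ge\sqrt{\tau_k}/6 .
\]
On the open set of Proposition \ref{pro:trap}, $\rho_{k+1}/\rho_k\to1$, so $\rho_k\ge\exp(-k)$ eventually. By \eqref{eq:trap}, $T_k\ge C^{-1}\sqrt{\tau_k}\ge\tau_k$ for all large $k$.

\subsection{Proof of Theorem \ref{thm:holder}}\label{app:holder}

\emph{Part 1.} Write $x_k=x_{pk}$. By Proposition \ref{pro:key}, $U_k=\sum_{j\ge k}x_j^2$ is finite. It suffices to bound $U_k$, since $x_k-e_k$ decays geometrically. If some $x_k$ vanishes, then so do all later ones, so assume that none does.

By \eqref{eq:post}--\eqref{eq:lyap}, $\tilde\Xi_{k+1}-\tilde\Xi_k=O(x_k^2)$ and $W_{k+1}=(1-\beta)W_k+O(x_k^2)$. Thus $\tilde\Xi_k$ converges and $W_k\to0$. Let $J=\phi'(0)\ne0$ and $b_k=A_m+B\tilde\Xi_kJ$. Then $b_k$ has a limit $b$, and
\[
x_{k+1}/x_k=b_k+O(\|W_k\|+|x_k|^\alpha)\to b .
\]
If $|b|<1$, convergence is exponential. The case $|b|>1$ contradicts $x_k\to0$.

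Let $b=\pm1$. Then $x_{k+1}^2/x_k^2\to1$, so the recursion for $W_k$ gives $W_k=O(x_k^2)$. Eventually $N_k=\mu$, and $B\varepsilon'_{k+1}=(b-A_m+o(1))x_k$. Hence
\[
b_{k+1}-b_k=-\frac\gamma\mu\|J\|^2(b-A_m+o(1))x_k^2 .
\]
Summing from $k$ onward and multiplying by $b$ gives
\[
|b_k|-1=\frac\gamma\mu\|J\|^2(1-bA_m+o(1))U_k .
\]
Since $1-bA_m>0$, there are $c_1,c_2>0$ such that, for large $k$,
\[
|x_{k+1}|/|x_k|\ge1+c_1U_k-c_2|x_k|^\alpha .
\]
The ratio $U_k/|x_k|^\alpha$ therefore decreases whenever it exceeds $c_2/c_1$. For large $k$ it at most doubles in any step, so it is bounded. It follows that $U_k-U_{k+1}=x_k^2\ge C^{-1}U_k^{2/\alpha}$. By convexity,
\[
U_{k+1}^{1-2/\alpha}-U_k^{1-2/\alpha}\ge(2/\alpha-1)/C ,
\]
and summation gives $U_k=O(k^{-\alpha/(2-\alpha)})$.

\emph{Part 2.} Use case (b) of Proposition \ref{pro:trap}, with a cutoff as in Appendix \ref{app:slow}. The gradient of $f$ is $\alpha$-H\"older. For $U_k=\sum_{j\ge k}\rho_j^2$ we obtain $U_k\asymp\rho_k^\alpha$. Thus $U_k-U_{k+1}\asymp U_k^{2/\alpha}$ and $U_{k+1}/U_k\to1$. The increments of $U_k^{1-2/\alpha}$ are then eventually bounded above and below by positive constants. Hence $U_k\asymp k^{-\alpha/(2-\alpha)}$ and $\rho_k\asymp k^{-1/(2-\alpha)}$.

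\subsection{Proof of Theorem \ref{thm:threshold}, Part 1}\label{app:neg}

We prescribe a trajectory and define the nonlinearity along it. Building a Lipschitz function from its values on the trajectory is a device used in \cite{XieGuo}.

\emph{Step 1: realizing a sequence.} Let $\sum_{i=0}^n\alpha_iz^i$ be the characteristic polynomial of $A_m$. The controllable canonical form provides an invertible matrix $S$ such that, for any scalar sequence $s_k$,
\[
x_k=S[s_k,\dots,s_{k+n-1}]^\top,\qquad \varepsilon_{k+1}=\sum_{i=0}^n\alpha_is_{k+i}
\]
satisfy $x_{k+1}=A_mx_k+B\varepsilon_{k+1}$. Let $s_k$ decrease strictly to zero, and put $d_k=s_k-s_{k+1}$.

Choose $\Theta_*$ so that $\tilde\Theta_0=[0,-1]$, and write $\tilde\Theta_k=[\tilde K_k,\tilde a_k]$. Define recursively
\[
h_k=(\tilde K_kx_k-\varepsilon_{k+1})/\tilde a_k,\qquad \phi_k=[x_k^\top,-h_k]^\top,
\]
and obtain $\hat\Theta_{k+1}$ by giving $(\phi_k,\varepsilon_{k+1})$ to the law. By construction, $\varepsilon_{k+1}=\tilde\Theta_k\phi_k$. As long as $\|\tilde\Theta_k-\tilde\Theta_0\|\le1/2$, we have $\|\phi_k\|+|\varepsilon_{k+1}|\le C_0s_k$, where $C_0$ depends only on $(A_m,B)$.

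Put $w_k=C_1\sum_{j\le k}q^{k-j}\omega(C_0s_j)$, and suppose that
\begin{equation}\label{eq:cond}
C_0s_0\le t_0,\qquad \sum_kw_k\le\tfrac12,\qquad d_{k+1}\le Cd_k,\qquad w_ks_k\le Cd_k .
\end{equation}
By \eqref{eq:mod} and induction, $\|\hat\Theta_{k+1}-\hat\Theta_k\|\le w_k$ and $\|\tilde\Theta_k-\tilde\Theta_0\|\le1/2$ for all $k$. Consequently $h_k\to0$ and
\[
|h_k-h_{k+1}|\le C(d_k+\dots+d_{k+n}+w_ks_k)\le Cd_k .
\]
Let $h$ interpolate the values $h(s_k)=h_k$ linearly, vanish on $(-\infty,0]$, and be constant on $[s_0,\infty)$. Then $h$ is globally Lipschitz. For $f(x)=h((S^{-1}x)_1)$ and $x_{p0}=x_0$, the closed loop produces exactly $x_{pk}=x_k$.

\emph{Step 2: choosing the sequence.} Let $\theta=\min\{1/2,(1-q)/(4C_1)\}$. Since $\Omega=0$, there are levels $t_j>0$, $j\ge1$, with
\[
t_1\le\min\{1/3,t_0/C_0\},\qquad t_{j+1}\le t_j/2,\qquad \omega(C_0t_j)\log(1/t_j)\le\theta4^{-j}.
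\]
Put $n_j=\lceil2^j\log(1/t_j)\rceil$. Then $\sum_jn_j\omega(C_0t_j)\le2\theta\le1$.

In stage $j$, let $s_k$ descend from $t_j$ to $t_{j+1}$ in $n_j$ steps, with decrements proportional to
\[
\pi_i=q^i+1/n_j+q^{n_j-1-i},\qquad 0\le i<n_j .
\]
These weights sum to at most $Z=1+2/(1-q)$. If $k$ is step $i$ of stage $j$, it follows that $d_k\ge t_j\pi_i/(2Z)$.

We verify \eqref{eq:cond}. The first condition holds because $s_0=t_1$. The second holds because $\sum_kw_k\le2C_1\theta/(1-q)\le1/2$. For the third, $d_{k+1}\le d_k/q$ within a stage, and $d_{k+1}\le t_{j+1}\le Zd_k$ across a stage boundary. For the fourth, splitting the sum at the start of the stage gives
\[
w_k\le\frac{C_1}{1-q}\big(q^i\omega(C_0t_1)+\omega(C_0t_j)\big)\le\frac{C_1}{1-q}\,\pi_i ,
\]
and $s_k\le t_j$.

At the last step of stage $j$ we have $k\ge n_j-1$ and $s_k\ge d_k\ge t_j/(2Z)$. Along these times $k^{-1}\log(1/s_k)\to0$. Since $\|x_k\|\asymp s_k$ and $x_{mk}$ decays geometrically, $\limsup_k\|e_k\|^{1/k}=1$.

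\subsection{Proof of Theorem \ref{thm:threshold}, Part 2}\label{app:pos}

The comparison of the prediction error with the state increment in Step 2 is modeled on the analysis of secant methods \cite{BDM}.

\emph{Step 1: stability.} Let $P_k$ and $Q_k$ be the orthogonal projectors onto $\operatorname{span}\{\phi_k\}$ and $\operatorname{span}\{\phi_k,\phi_{k-1}\}$. Let $\tilde\Theta'_k=\hat\Theta'_k-\Theta_*$. The two unsaturated corrections in Algorithm \ref{alg} are $\tilde\Theta_kP_k$ and $\tilde\Theta'_kQ_k$. Denote their Frobenius norms by $z_k$ and $z'_k$, and put $b_k=\max\{z_k,z'_k\}$.

For an orthogonal projector $P$ and $t\in[0,1]$,
\[
\|X\|_F^2-\|X(I-tP)\|_F^2=t(2-t)\|XP\|_F^2\ge t\|XP\|_F^2 .
\]
Apply this to both corrections. It shows that $\|\tilde\Theta_k\|_F$ is nonincreasing, that $b_k$ is bounded, and that
\begin{equation}\label{eq:sum}
\sum_kb_k\min\{b_k,R_k\}\le\|\tilde\Theta_0\|_F^2 .
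\end{equation}
Thus $\min\{b_k,R_k\}\to0$, and so $\min\{z_k,\|\varepsilon_{k+1}\|\}\to0$. Since $\|\varepsilon_{k+1}\|=z_k\|\phi_k\|$, Proposition \ref{pro:key} applies to every bounded command.

\emph{Step 2: a relative error bound.} Let the command be constant, so that $y_k\to0$. We claim that, for large $k$,
\begin{equation}\label{eq:rel}
\|\varepsilon_{k+1}\|\le Cb_k(\|y_k\|+\|y_{k-1}\|).
\end{equation}
If $r=0$, this follows from $\|\phi_k\|\le C\|y_k\|$.

If $r\ne0$, then $\|\phi_k\|$ is eventually bounded away from zero. Since $\Omega>0$, we have $\omega(t)/t\to\infty$ as $t\to0$, so eventually $z_k\le R_k$. The first correction is then unsaturated, and $\tilde\Theta'_k\phi_k=0$. The second correction multiplies $\tilde\Theta'_k$ by $I-tQ_k$ for some $t\in[0,1]$, so $\tilde\Theta_{k+1}\phi_k=0$ as well. For large $k$, therefore,
\[
\varepsilon_{k+1}=\tilde\Theta_kQ_k(\phi_k-\phi_{k-1}),\qquad \|\tilde\Theta_kQ_k\|_F\le z_k+z'_k .
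\]
The Lipschitz property of $\phi$ gives \eqref{eq:rel}.

\emph{Step 3: counting slow steps.} Fix $\varrho\in(\spr(A_m),1)$ and a norm $|\cdot|$ on $\R^n$ with $|A_m|<\varrho$. Put $\theta=(\varrho-|A_m|)/2$ and $Y_k=|y_k|+\theta|y_{k-1}|$. By \eqref{eq:rel}, there are $k_0$ and $\Gamma\ge1$ such that
\[
Y_{k+1}\le(\varrho-\theta)Y_k+C\|\varepsilon_{k+1}\|\le\Gamma Y_k\qquad(k\ge k_0).
\]
If some $Y_k$ with $k\ge k_0$ vanishes, then so do all later ones. Otherwise, increasing $k_0$ if necessary, we may assume that $0<Y_k<1/2$ for $k\ge k_0$.

Call $k\ge k_0$ \emph{slow} if $Y_{k+1}>\varrho Y_k$. At a slow step $\|\varepsilon_{k+1}\|\ge Y_k/C$, and then $b_k\ge1/C$ by \eqref{eq:rel}. Since $R_k\to0$, \eqref{eq:sum} shows that the sum of $R_k$ over the slow steps is finite. At these steps $R_k\ge\omega(Y_k/C)$, so $\Omega>0$ gives
\begin{equation}\label{eq:slowsum}
\sum_{k\ \mathrm{slow}}\frac1{\log(1/Y_k)}<\infty .
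\end{equation}

Consider a time $l$ with $Y_l\ge\varrho^l$. For $k_0\le k\le l$ we have $Y_k\ge(\varrho/\Gamma)^l$, that is, $\log(1/Y_k)\le l\log(\Gamma/\varrho)$. For any $k_1\ge k_0$, the number $n(l)$ of slow steps before $l$ therefore satisfies
\[
n(l)\le k_1+l\log(\Gamma/\varrho)\sum_{k\ge k_1,\ k\ \mathrm{slow}}\frac1{\log(1/Y_k)} .
\]
By \eqref{eq:slowsum}, $n(l)=o(l)$ along such times, and hence
\[
Y_l\le Y_{k_0}\varrho^{\,l-k_0}(\Gamma/\varrho)^{n(l)}=\varrho^{\,l}\exp(o(l)).
\]
At all other times $Y_l<\varrho^l$. Thus $\limsup_lY_l^{1/l}\le\varrho$. Letting $\varrho$ decrease to $\spr(A_m)$ and using $e_k=y_k-A_m^k(x_{m0}-\bar x)$ completes the proof.

\end{document}
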